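\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\err}{\mathsf e}

\begin{document}

\title{\LARGE\bf Shortest-Route Control Can Destabilize Acyclic Queuing Networks at Arbitrarily Low Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sending each job along the route whose servers currently hold the fewest jobs is the direct extension of join-the-shortest-queue to networks, and it needs no arrival or service rates. We determine how much throughput this policy can lose when arrivals are Poisson, servers are exponential and first-come-first-serve, and each job keeps the route it chose. If routes have at most $L$ servers, the policy is stable at every load below $1/L$. Acyclic networks with prescribed routes and a suitable tie-breaking order show that this constant is sharp for every $L\ge2$. Our main result is that a loss of the same order occurs in an acyclic graph with one origin and one destination, where every path is allowed and ties are broken uniformly at random. We construct such networks, with unequal service rates, in which the arrival rate is an $O(1/L)$ fraction of the min-cut capacity and the number of jobs tends to infinity almost surely. Raising queue lengths to a fixed positive power, or adding a fixed cost per server, does not prevent this.
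\end{abstract}

\section{Introduction}

Routing in transportation and communication networks must often be done without reliable arrival and service rates. Xie and Jin \cite{xj} call a policy \emph{model data-independent (MDI)} if it uses only the traffic state and the topology. The standard example is join-the-shortest-queue (JSQ), which stabilizes parallel servers whenever this is possible, however unequal their speeds. In a network, JSQ applied hop by hop can fail because it overlooks congestion further downstream. The obvious remedy is to add up the queue lengths along each route and choose the smallest sum. We call this the \emph{shortest-route (SR)} policy.

The join-the-shortest-route policy of \cite{xj} is more elaborate: it counts the jobs of each route separately and also uses preemptive sequencing. Its authors remark, without proof, that the state of the original network may not suffice for MDI control. This leaves a basic question open. How much of the capacity does the obvious remedy achieve?

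We answer this question for Markovian first-come-first-serve (FCFS) networks with class-independent service rates. Let $L$ be the largest number of servers on a route. The results are:
\begin{enumerate}
\item In every multi-class network, SR is stable when the load is below $1/L$ (Theorem~\ref{thm_stable}).
\item For every $L\ge2$, SR can be unstable at loads arbitrarily close to $1/L$ in a single-class acyclic network with prescribed routes and a suitable tie-breaking order. In the same setting, weighting the queues by the true mean service times can fail at loads arbitrarily close to $2/(L+1)$ (Theorem~\ref{thm_routes}).
\item SR can be transient at load $O(1/L)$ in an acyclic graph with one origin and one destination, with all paths allowed and uniformly random tie-breaking (Theorem~\ref{thm_main}).
\end{enumerate}
The third result is the main one: SR guarantees no positive fraction of the min-cut capacity. Since SR differs from the policies of \cite{xj}, our theorems neither use nor contradict the theorems there.

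Earlier positive results cover neighboring settings. For $L=1$, maximal stability of JSQ is classical \cite{fc,b11}. Kelly and Laws \cite{kl} studied how dynamic routing pools the servers of a cut in heavy traffic. Backpressure is throughput-optimal \cite{te}. So is shortest-path routing based on virtual queues that are charged at the moment of admission, combined with a suitable scheduling rule \cite{sm}. In fluid networks with one origin and one destination, users who foresee all future delays keep the queues bounded under a constant inflow of at most the min-cut capacity \cite{cco}.

On the negative side, unstable examples are known for other adaptive routing rules \cite{feige,dhk}, and for FCFS with source routing under adversarial arrivals \cite{afgz}. The known examples of FCFS instability at arbitrarily low load use cyclic networks, together with class-dependent service times \cite{b94} or adversarial arrivals \cite{bgl}. It has long been recognized that adaptive shortest paths can oscillate \cite{bertsekas} and that outdated information makes jobs herd \cite{mitz}. We know of no earlier proof that these effects make SR unstable in a stabilizable network of the kind considered here.

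Our constructions turn herding into a permanent loss of capacity. Jobs waiting in a wide bank of slow servers have already chosen their routes, but they are not yet visible downstream. An empty tandem behind the bank therefore attracts a large batch, which later keeps all of its servers congested and blocks many routes that cross it. When all paths are allowed, a further difficulty appears: jobs can enter the empty tandem from the side, bypassing the bank. We add a mechanism that makes the arriving jobs congest the side entrance shortly before the tandem empties.

The method of growing cycles goes back to \cite{rs,b94}, and the ladder shape is related to the Braess graphs of \cite{rough}. The bound $1/L$ is an analogue of hop-count bounds for fixed routes \cite{lpr}, and its proof uses fluid limits \cite{rs,dai}.

Section~\ref{sec_model} gives the model. Section~\ref{sec_criterion} proves the stability criterion and collects sample-path estimates. Sections~\ref{sec_routes} and~\ref{sec_main} treat prescribed and unrestricted routes, respectively. Section~\ref{sec_end} discusses what remains open.

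\section{Queuing network and routing policy}
\label{sec_model}

Let $\mathcal N$ be a finite set of FCFS \emph{servers} with infinite buffers. Server $n$ has exponential service times of rate $\mu_n>0$. Jobs of \emph{class} $c$ arrive in a Poisson stream of rate $\lambda_c$ and have a finite set $\mathcal R_c$ of \emph{routes}. There are finitely many classes, and all arrivals and services are independent. A route $r$ is a sequence of $|r|\le L$ distinct servers. A job chooses its route on arrival and then follows it.

The network is \emph{acyclic} if the servers can be ordered so that every route is increasing. A \emph{two-terminal network} is a single-class network given by a directed acyclic graph on $\mathcal N\cup\{\mathsf s,\mathsf t\}$. Its routes are all the paths from the origin $\mathsf s$ to the destination $\mathsf t$.

The \emph{load} is
\[
\rho=\min_{\xi}\ \max_{n\in\mathcal N}\ \frac1{\mu_n}\sum_{r\ni n}\xi_r ,
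\]
where $\xi\ge0$ ranges over route flows with $\sum_{r\in\mathcal R_c}\xi_r=\lambda_c$ for every $c$. If $\rho<1$, choosing routes independently in proportion to an optimal $\xi$ gives a stable product-form network \cite{kelly}. In a two-terminal network, $\rho$ is the arrival rate divided by the min-cut capacity.

Let $Q_n(t)$ be the number of jobs at server $n$.

\begin{dfn}[SR policy]
Fix $\alpha>0$, $b\ge0$ and weights $w_n>0$. A job of class $c$ arriving at time $t$ takes a route $r\in\mathcal R_c$ of minimum \emph{length}
\[
\sum_{n\in r}\big(w_nQ_n(t-)^\alpha+b\big).
\]
Ties are broken by a possibly randomized function of the current state.
\end{dfn}

With $w_n\equiv1$ the policy is MDI. The basic case is $\alpha=1$, with $b=0$, or with $b=1$ if the job counts itself. Taking $\alpha=1$ and $w_n=1/\mu_n$ compares current expected waiting times.

The \emph{state} $X(t)$ lists, in order, the routes of the jobs at each server. It is a countable Markov chain, and $|X(t)|$ denotes the number of jobs. Every state leads to the empty state. The network is \emph{stable} if the expected time to empty is finite from every state.

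\section{Stability criterion}
\label{sec_criterion}

\subsection{A sufficient condition}

\begin{thm}[Stability below $1/L$]
\label{thm_stable}
If $\rho<1/L$, the network is stable under SR, for all $\alpha$, $b$, $w$ and every tie-breaking rule.
\end{thm}

\pf Let $Z_{r,i}$ count the jobs at the $i$th server of route $r$. Let $H_{r,i}$ count their cumulative departures, and let $H_{r,0}$ count assignments to $r$. Take initial states $x$ with $|x|\to\infty$, and scale time and space by $|x|$. Almost surely, every subsequence has a further subsequence along which these processes converge, uniformly on compact sets, to Lipschitz functions. We use the same letters for the limits. They satisfy
\[
Z_{r,i}(t)=Z_{r,i}(0)+H_{r,i-1}(t)-H_{r,i}(t).
\]
Consider the test function $W=\sum_{r,i}(|r|-i+1)Z_{r,i}$. At a time where all the functions are differentiable,
\[
\dot W=\sum_r\Big(|r|\dot H_{r,0}-\sum_{i=1}^{|r|}\dot H_{r,i}\Big).
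\]
Let $\mathcal N_+$ be the set of servers with positive fluid content at this time. Each $n\in\mathcal N_+$ has total departure rate $\mu_n$. On a route that avoids $\mathcal N_+$, every $Z_{r,i}$ is zero and hence has zero derivative. Such a route contributes nothing to $\dot W$.

Call a class \emph{blocked} if all its routes meet $\mathcal N_+$. If a class is not blocked, then near this time and for large $|x|$, none of its routes meeting $\mathcal N_+$ is shortest. Those routes have $\dot H_{r,0}=0$. In an optimal flow $\xi$, all the flow of blocked classes passes through $\mathcal N_+$. Therefore
\[
\dot W\le L\sum_{c\text{ blocked}}\lambda_c-\sum_{n\in\mathcal N_+}\mu_n
\le-(1-L\rho)\sum_{n\in\mathcal N_+}\mu_n .
\]
Since $W(0)\le L$, every limit is empty at $\tau=L/((1-L\rho)\min_n\mu_n)$.

The number of jobs is at most $|x|$ plus a Poisson count, so uniform integrability gives $\mathbb E_x|X(\tau|x|)|\le|x|/2$ outside a finite set. By Foster's argument with state-dependent steps \cite{dai}, the chain reaches that set in expected time at most $2\tau|x|$. From that set, the probability of emptying within one time unit is bounded below and $\mathbb E|X(1)|$ is bounded. Hence the expected time to empty is finite.\done

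\subsection{Sample-path estimates}

From now on there is one class, with arrival rate $\lambda$. A \emph{bank} is a set of parallel servers of equal rate with the same predecessors and successors. Its \emph{level} is its average queue length. A \emph{fast} server has rate $2\lambda$.

Give server $n$ a Poisson clock of rate $\mu_n$, whose rings complete a service whenever $n$ is nonempty. Consider the processes that count the rings of each clock, the completions at each server, and the assignments to each route. For $T_0\ge1$, let $\Omega$ be the event that each of them stays within $(T_0+t)^{2/3}$ of its compensator for all $t\ge0$. Write $\err$ for any quantity bounded in absolute value by $C(T_0+t)^{2/3}$, where $t$ is the latest time involved and $C$ depends only on the network.

\begin{lmm}
\label{lmm_path}
Under any nonanticipating routing rule, $\Pr(\Omega)\ge1-CT_0^{-1/3}$. On $\Omega$ the following hold.
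\begin{enumerate}
\item[(i)] If a bank starts with equal queues and each entering job joins a shortest one, its queues differ by $\err$.
\item[(ii)] A job that finds $q$ jobs at server $n$ stays there for time $q/\mu_n+\err$.
\item[(iii)] If server $n$ completes $J$ services in an interval, it is nonempty for time $J/\mu_n+\err$ in that interval.
\item[(iv)] If a server's initial content plus cumulative input stays within $z$ of that of a fluid queue of the same rate, then its content and cumulative output stay within $3z+\err$ of those of the fluid queue.
\item[(v)] If server $n$ receives at most $vu+\err$ jobs in every subinterval of $[s,t]$ of length $u$, then $Q_n(t)\le\big(Q_n(s)+(v-\mu_n)(t-s)\big)^++\err$.
\end{enumerate}
\end{lmm}

\pf The intensities are bounded. By Doob's inequality, the probability of a violation with $T_0+t\in[2^jT_0,2^{j+1}T_0]$ is at most $C(2^jT_0)^{-1/3}$. Summing over $j$ gives the first claim.

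For (i), take two servers $n,n'$ of the bank. Since the last time that $Q_n\le Q_{n'}$, server $n$ has received at most one job and has used all its rings. The two clocks differ by $\err$ over that interval. Parts (ii) and (iii) follow from the bounds on rings and completions. Parts (iv) and (v) follow from the reflection formula $Q(t)=U(t)-\min\{0,\inf_{u\le t}U(u)\}$, where $U$ is the initial content plus the input minus the rings.\done

Repeated use of (v) shows that an initially empty path of fast servers, fed by servers of total rate at most $\lambda$, always holds $\err$ jobs.

\section{Instability with prescribed routes}
\label{sec_routes}

Put $h=L-1$. Fix an even number $K$ and rates $\lambda>\kappa=\nu_0>\nu_1>\dots>\nu_h=1$. The network of this section has three parts:
\begin{itemize}
\item a bank $D$ of $m$ servers with total rate $\kappa$;
\item \emph{columns} $(C_{k,1},\dots,C_{k,h})$ for $0\le k<K$, where $C_{k,i}$ has rate $\nu_i$;
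\item a \emph{spare path} of $h$ fast servers.
\end{itemize}
A route is either a server of $D$ followed by a column, a server of $D$ followed by the spare path, or a \emph{cross route} $(C_{k,i},C_{k+K/2,i})$ with $k<K/2$. Ties are broken by a fixed list in which the column routes come first. The network is acyclic. The spare routes can carry flow $\kappa$ and each cross route can carry flow $1$, so
\begin{equation}
\rho\le\frac{\lambda}{\kappa+hK/2}.
\label{eq_load}
\end{equation}

\begin{thm}[Sharpness of $1/L$]
\label{thm_routes}
Let $L\ge2$, $\delta>0$, $\alpha=1$ and $b\ge0$. In each of the following cases, the parameters can be chosen so that, from a suitable initial state, the above network under SR has positive probability of never emptying:
\begin{enumerate}
\item[(a)] $w_n\equiv1$ and $\rho\le1/L+\delta$;
\item[(b)] $w_n=1/\mu_n$ and $\rho\le2/(L+1)+\delta$.
\end{enumerate}
\end{thm}

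\subsection{Numerical Example}

Take $L=K=2$, $m=100$, $\kappa=1.2$, $\lambda=1.5$ and $w_n\equiv1$. Each column is a single server, and the load is $15/22$. If all jobs enter $D$, each of its queues grows like $0.003t$. The two columns receive alternate batches, and their congested periods overlap. The fluid profile computed below gives the cross route a length of at least $0.0038t$. So all jobs do keep entering the overloaded bank.

\subsection{Proof of Theorem~\ref{thm_routes}}

Put $\gamma=\lambda/\kappa$, $\Gamma_i=\gamma+\lambda(\gamma-1)/\nu_i$ and $\Gamma=\Gamma_h$. Note that $\Gamma>\Gamma_0=\gamma^2$. For $1\le u\le\Gamma$ let
\[
p_i(u)=\min\{\nu_{i-1}(u-\gamma)^+,\lambda(\gamma-1)\}-\min\{\nu_i(u-\gamma)^+,\lambda(\gamma-1)\}.
\]
This is the fluid content of the $i$th server of a column that is fed at rate $\kappa$ during $[\gamma,\gamma^2]$. It is positive on $(\gamma,\Gamma_i)$. Extend it to a Lipschitz function on $(0,\infty)$ by $p_i(\Gamma u)=\Gamma p_i(u)$.

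Write $w_i$ and $w_D$ for the weights in the columns and in $D$. We show that the network is unstable if
\begin{equation}
\gamma^K<\Gamma,\qquad
w_i\Big(p_i(u)+\sqrt\Gamma\,p_i(u/\sqrt\Gamma)\Big)>\frac{w_D(\lambda-\kappa)u}{m}\quad\text{for all }i\text{ and }u>0.
\label{eq_cond}
\end{equation}

\subsubsection{The process without cross routes}

Delete the cross routes and label the starting time $T_0$, so that $\err=O(t^{2/3})$. Put $\theta_j=T_0\Gamma^{j/K}$. Up to rounding, start with $\theta_kp_i(T_0/\theta_k)$ column-route jobs at $C_{k,i}$ and $(\lambda-\kappa)T_0/m$ jobs at each server of $D$. Give the jobs in each queue of $D$ evenly spaced fictitious arrival times in $[T_0/\gamma,T_0]$. Those with times in $[\theta_j,\gamma\theta_j]$, $j<0$, are bound for column $j\bmod K$, and the others for the spare path.

Work on $\Omega$. By Lemma~\ref{lmm_path}, each queue of $D$ has length $(\lambda-\kappa)t/m+\err$, and a job arriving at time $t$ leaves $D$ at time $\gamma t+\err$. The spare path holds $\err$ jobs, so a column can be chosen only when it holds $\err$ jobs.

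We construct times $\tau_j$, starting from $\tau_j=\theta_j$ for $-K<j\le0$. At time $\tau_j$, column $j\bmod K$ is empty, and every job bound for it arrived after $\tau_j-\err$. For $j<0$ this refers to the fictitious past, which the initial state reproduces.

Suppose that the ratios $\tau_j/\theta_j$ constructed so far are close to $1$. Since $\gamma<\Gamma^{1/K}$, the other columns, which are processing their earlier batches, hold order $\tau_j$ jobs throughout $[\tau_j,\gamma\tau_j]$. The present column stays empty until $\gamma\tau_j-\err$, so every arrival until then chooses it. For $t\ge\gamma\tau_j$ its content is therefore at least
\[
\min\{\kappa(t-\gamma\tau_j),\lambda(\gamma-1)\tau_j\}-(t-\gamma\tau_j)-\err .
\]
Hence no job chooses it between $\gamma\tau_j+\err$ and $\Gamma\tau_j-\err$. By Lemma~\ref{lmm_path}(iv), its queues are $\tau_jp_i(t/\tau_j)+\err$, and it empties at a time
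\[
\tau_{j+K}=\Gamma\tau_j+\err.
\]
A job that chooses the column shortly before $\tau_{j+K}$ sees only $\err$ jobs there. By Lemma~\ref{lmm_path}(ii), it arrives after $\tau_{j+K}-\err$. This last constant depends only on the bound for the spare path, so the constants do not grow with $j$.

The relative errors form a geometric series, and $\tau_j/\theta_j=1+O(T_0^{-1/3})$ uniformly in $j$. This closes the induction for large $T_0$. It also shows that $C_{k,i}$ holds $\theta_kp_i(t/\theta_k)+O(T_0^{-1/3}t)$ jobs at every time $t$.

By scaling and compactness, the second inequality in \eqref{eq_cond} holds with a margin proportional to $u$. Thus every cross route is always longer than a spare route. Restoring the cross routes changes nothing on $\Omega$, and $D$ grows linearly.

\subsubsection{Choice of parameters}

For (a), take $K=2$ and $1<\kappa<\lambda$ close to $1$. Then \eqref{eq_load} is close to $1/L$, and $\gamma^2<\Gamma$. Take $\nu_1$ close enough to $1$ that $\Gamma_1>\gamma\sqrt\Gamma$. The intervals $\Gamma^{j/2}(\gamma,\Gamma_1)$, $j\in\mathbb Z$, then cover $(0,\infty)$. So $p_i(u)+\sqrt\Gamma p_i(u/\sqrt\Gamma)$ is at least a positive constant times $u$. The constant does not depend on $m$, and \eqref{eq_cond} holds for large $m$.

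For (b), take $\kappa=K=m=24h$, $\nu_i=1+(h-i)/(4h)$ for $i\ge1$, and $\gamma=1+\epsilon$ with $\epsilon\downarrow0$. Then \eqref{eq_load} tends to $2/(L+1)$, and $\Gamma=1+(K+1)\epsilon+O(\epsilon^2)>\gamma^K$. The function $p_i(1+\epsilon v)/\epsilon$ converges locally uniformly to a function of period $K+1$, given on $[0,K+1]$ by
\[
\min\{\nu_{i-1}(v-1)^+,K\}-\min\{\nu_i(v-1)^+,K\}.
\]
On the middle half of the period this is at least $(K-3)/(16h)$. One of the two terms in \eqref{eq_cond} is always in that half, and $w_i\ge4/5$. After division by $\epsilon$, the left side is in the limit at least $(K-3)/(20h)>1$ for $u\in[1,\Gamma]$, while the right side tends to $1$. By scaling, \eqref{eq_cond} holds for small $\epsilon$.\done

\section{Instability with all paths allowed}
\label{sec_main}

The preceding network forbids a job to enter a column from the side and continue down it. A two-terminal network cannot forbid this, so the congestion itself must deter such shortcuts.

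\begin{thm}[Transience at arbitrarily low load]
\label{thm_main}
For every integer $\ell\ge9$ and every $\alpha>0$, there is a two-terminal network with
\[
L\le6\ell+4,\qquad\rho\le8/\ell,
\]
that has the following property. Run SR with $w_n\equiv1$ and any $b\ge0$. Break ties uniformly at random if $b=0$, and by any rule if $b>0$. Then $|X(t)|\to\infty$ almost surely, from every initial state.
\end{thm}

Together with Theorem~\ref{thm_stable}, this shows that the fraction of the min-cut capacity that unweighted SR guarantees in two-terminal networks is $\Theta(1/L)$.

To define the network, let $\eta$ be the reciprocal of a large integer, and put
\[
K=4\ell,\qquad\kappa=8\ell,\qquad\lambda=32\ell,
\]
\[
\sigma_0=\frac14,\qquad\sigma_i=\frac58+\frac{i}{8\ell}\ \ (1\le i\le\ell),\qquad\nu_i=\frac{\kappa}{\kappa-2+\sigma_i}.
\]
Then $8/7>\nu_0>\dots>\nu_\ell>1$.

\begin{dfn}[The network]
\label{dfn_net}
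The components are as follows, with $1\le k\le K$ unless stated otherwise.
\begin{center}\upshape
\begin{tabular}{ll}
\hline
overflow $V$ & bank of $\eta^{-2}$ servers, total rate $1$\\
delay bank $D$ & bank of $\kappa/\eta$ servers, total rate $\kappa$\\
spine $Y_1,\dots,Y_{K+\ell+3}$ & path of fast servers\\
gate $C_{0,0}$ & one server of rate $\kappa/(\kappa-1)$\\
gate $C_{k,0}$, rungs $C_{k,1},\dots,C_{k,\ell}$ & path of servers of rates $\nu_0,\dots,\nu_\ell$\\
outlet $F_k$, $0\le k\le K$ & bank of $\eta^{-(K+1-k)}$ fast servers\\
side exit $E_k$ & path of $\ell+2$ fast servers\\
entrance $A_k$ & bank of $\eta^{-2}$ servers, total rate $\ell+8\eta$\\
guard $B_k$ & one server of rate $\ell$\\
dump $P_k$ & bank of $\eta^{-3}$ servers, total rate $\eta$\\
\hline
\end{tabular}
\end{center}
The arcs are
\begin{gather*}
\mathsf s\to V\to\mathsf t,\qquad
\mathsf s\to D\to Y_1\to\dots\to Y_{K+\ell+3}\to\mathsf t,\qquad
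D\to C_{0,0}\to F_0\to\mathsf t,\\
Y_k\to C_{k,0}\to\dots\to C_{k,\ell}\to F_k\to\mathsf t,\qquad
C_{k,i}\to E_k\to\mathsf t\ \ (0\le i\le\ell),\\
\mathsf s\to A_k\to B_k\to P_k\to C_{k,0},\qquad
B_k\to C_{k,i}\ \ (1\le i\le\ell).
\end{gather*}
\end{dfn}

\emph{Column $k$} consists of the servers $C_{k,i}$ and the bank $F_k$. We write $Q_{k,i}$ for the queue at $C_{k,i}$. Every route is of one of these types:
\begin{itemize}
\item an \emph{overflow route}, through $V$;
\item a \emph{spine route}, through $D$ and the whole spine;
\item a \emph{column-$k$ route}, through $D$ and gate $k$, called \emph{main} if it ends in $F_k$;
\item a \emph{dump route}, through $A_k,B_k,P_k,C_{k,0},E_k$;
\item a \emph{cross route}, through $A_k$, $B_k$ and at least one rung.
\end{itemize}
The graph is acyclic, and its longest route has $1+K+(\ell+1)+(\ell+2)=6\ell+4$ servers. One unit of flow can be sent through $A_k,B_k,C_{k,i},E_k$ for every rung simultaneously. Hence $\rho\le\lambda/(K\ell)=8/\ell$.

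\subsection{Numerical Example}

For $\ell=80$, the arrival rate is $2560$ and the min-cut capacity is at least $25600$. Nearly all of this capacity belongs to the cross routes, and on the trajectory we construct they are never used.

Suppose that $V$ and $D$ have level $M$, so that a job spends time $T=M/\eta$ in $D$. Column $0$ acts as a clock, and column $k\ge1$ goes through the following sequence.
\begin{center}
\begin{tabular}{ll}
\hline
time$/T$ & event\\
\hline
$k-\frac34$ & The gate drains. Arrivals fill $A_k$, bound for the dump.\\
$k-\frac58$ & The guard's queue passes $M$ and keeps growing.\\
$k-\frac38$ to $k-\frac14$ & The rungs drain, but the guard deters entry from the side.\\
$k$ to $k+1$ & Jobs entering $D$ choose the whole empty column.\\
$k+1$ & These jobs begin to arrive and congest every rung.\\
$\kappa+k-\frac34$ & The gate drains again.\\
\hline
\end{tabular}
\end{center}
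Meanwhile more than half of the arrivals join $V$, so the sequence repeats with a larger $M$.

\subsection{Proof of Theorem~\ref{thm_main}}

We first prohibit certain routes and analyze the resulting process. We then check that no prohibited route is ever shortest.

\subsubsection{Regular cycles}

The \emph{auxiliary process} runs in cycles, the first starting at time $0$. If a cycle starts at time $t_*$ with $N$ jobs in $V$, put $T=\max\{\eta N,T_0\}$ and $M=\eta T$. Within the cycle, time is measured from $t_*$. The cycle ends at the first $t\ge3T$ with $Q_{0,0}(t)\le2M$, or at $(\kappa+1)T$ if that is earlier.

Cross routes are always prohibited. The dump routes through $A_k$ are permitted only during
\[
I_k=\big[(k-\tfrac78)T,\ (k-\tfrac12)T\big].
\]
Jobs follow SR unless some prohibited route is shortest. In that case they choose uniformly among the shortest permitted routes. This rule is nonanticipating, and we work on its event $\Omega$.

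Put $\nu_{-1}=\kappa$ and
\[
q_i(u)=\min\{\nu_{i-1}u^+,\kappa\}-\min\{\nu_iu^+,\kappa\},\qquad0\le i\le\ell.
\]
These are the fluid contents of a column fed at rate $\kappa$ during $[0,1]$. The function $q_i$ is Lipschitz, and it is positive exactly on $(0,\kappa-2+\sigma_i)$. Let $\Delta$ be the level of $V$ minus the level of $D$.

\begin{dfn}[Regular cycle]
A cycle is \emph{regular} if the following hold at its start.
\begin{enumerate}
\item[(R1)] $N\ge T_0/\eta+t_*$ and $|\Delta|\le\eta M$.
\item[(R2)] No job in $D$ or in the spine is on a column route. Every $A_k$ and $B_k$ is empty, and $Q_{0,0}\le2M$.
\item[(R3)] For $k\ge1$ and all $i$, $|Q_{k,i}-Tq_i(\kappa-k-1)|\le\sqrt\eta\,T$. At most $\sqrt\eta\,T$ jobs in column $k$ are not on main routes.
\end{enumerate}
\end{dfn}

Take $\eta T_0$ to be an integer, and start from the following state $x_0$. Each server of $V$ and $D$ holds $\eta T_0$ jobs, with those in $D$ on spine routes. For $k\ge1$, server $C_{k,i}$ holds $\lfloor T_0q_i(\kappa-k-1)\rfloor$ jobs on main routes. All other servers are empty. The first cycle is then regular.

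Fix a regular cycle. \emph{Below, constants in $O(\cdot)$ depend only on $\ell$.} Bounds written $o(T)$ may depend on $\ell,\eta,\alpha,b$, but not on the cycle or on $T_0$. We choose $\eta$ small in terms of $\ell$ and $\alpha$. We then choose $T_0$ so large that all $o(T)$ terms are at most $\eta M$.

By (R1), the absolute time is $O(T/\eta)$ throughout the cycle, so $\err=o(T)$. In particular, every fast server holds $o(T)$ jobs. The queues within each of $V$, $D$ and $A_k$ differ by $o(T)$.

Define the \emph{size} of a route as its length raised to the power $1/\alpha$. It is at least the longest queue on the route. Call a server \emph{closed} if it holds at least $3M/2$ jobs.

\subsubsection{The delay bank}

\begin{lmm}
\label{lmm_bank}
The following hold during a regular cycle.
\begin{enumerate}
\item[(a)] The level of $V$ is $M+O(\eta M)$. Every route containing a closed server is longer than an overflow route.
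\item[(b)] The level of $D$ lies between $5M/8-O(\eta M)$ and $M+O(\eta M)$. Moreover, $\Delta=o(T)$ at the times $kT$ for $1\le k\le K$, and at all times after $KT$.
\item[(c)] The $j$th job to enter $D$ in the cycle leaves it at time $T+j/\kappa+O(M)$. The number entering by time $t$ is $\kappa t+O(M)$ if $t/T$ is an integer or $t\ge KT$.
\end{enumerate}
\end{lmm}

\pf The content of $V$ changes by $O(T)$, so its level changes by $O(\eta^2T)=O(\eta M)$. This proves (a).

The sizes of the shortest overflow and spine routes are the levels of $V$ and $D$, up to $o(T)$. So there is a $\theta=o(T)$ such that no job enters $V$ while $\Delta>\theta$, and none enters $D$ while $\Delta<-\theta$. The following rates then hold over any interval, up to an additive $o(T)$.
\begin{itemize}
\item While $\Delta<-\theta$, it rises at rate at least $\eta-\eta^2$.
\item While $\Delta>\theta$, it rises at rate at most $\eta$.
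\item While $\Delta>\theta$ and no dump route is permitted, all arrivals enter $D$. Then $\Delta$ falls at rate at least $(\lambda-\kappa)\eta/\kappa=3\eta$.
\end{itemize}
Each $I_k$ has length $3T/8$ and ends $T/2$ before time $kT$. Together with (R1), this gives (b).

In particular, every server of $D$ is always busy. If $j$ jobs have entered by time $t$, then $D$ holds $\kappa T+j-\kappa t+O(M)$ jobs. By Lemma~\ref{lmm_path}(i) and (ii), a job entering then stays for this amount divided by $\kappa$, up to $o(T)$. This proves the first part of (c). At the times listed in the second part, $D$ holds $\kappa T+O(M)$ jobs by (a) and (b).\done

\subsubsection{The columns}

\begin{lmm}
\label{lmm_col}
A regular cycle lasts $\kappa T+O(M)$, and the following hold for $0\le k\le K$.
\begin{enumerate}
\item[(a)] Only $O(M)$ jobs choose column-$k$ routes during $[0,kT]$, and column $k$ holds $O(M)$ jobs at time $kT$.
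\item[(b)] All but $O(M)$ of the jobs entering $D$ during $[kT,(k+1)T]$ choose main column-$k$ routes.
\item[(c)] Gate $k$ is closed from time $(k+1)T+O(M)$ to the end of the cycle.
\item[(d)] If $k\ge1$, then for all $i$,
\begin{align}
Q_{k,i}(t)&=Tq_i(t/T+\kappa-k-1)+O(\sqrt\eta\,T)&&(t\le kT),\label{eq_old}\\
Q_{k,i}(t)&=Tq_i(t/T-k-1)+O(M)&&(t\ge kT).\label{eq_new}
\end{align}
\end{enumerate}
\end{lmm}

\pf We use induction on $k$. There are $K+1$ steps, so the constants depend only on $\ell$.

\emph{Before time $kT$.} For $k=0$, part (a) follows from (R2). Let $k\ge1$. By (R3),
\[
Q_{k,0}(t)\ge\nu_0\big((k-\tfrac34)T-t\big)-O(\sqrt\eta\,T),
\]
so the gate is closed on $[0,(k-1)T]$. By (b) for $k-1$, only $O(M)$ jobs choose column-$k$ routes during $[(k-1)T,kT]$. The dump $P_k$ has total rate $\eta$ and releases $O(M)$ jobs in the whole cycle. In view of (R2), the column receives $O(M)$ jobs before time $kT$.

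The input of a rung differs from the output of the preceding server only by jobs that are not on main routes. There are $O(\sqrt\eta\,T)$ of these. Applying Lemma~\ref{lmm_path}(iv) down the column gives \eqref{eq_old}.

The fluid term in \eqref{eq_old} vanishes for $t\ge(k-\frac14)T$. All servers of the column have rate at least $1$. By Lemma~\ref{lmm_path}(iii), the column is nonempty for only $O(\sqrt\eta\,T)$ time during $[(k-\frac14)T,kT]$. It is therefore empty at some instant of that interval. Every job present at time $kT$ entered after that instant, which proves (a). This step removes the error inherited from the previous cycle.

\emph{Between $kT$ and $(k+1)T$.} By Lemma~\ref{lmm_bank}(c), no job that enters $D$ after $kT$ leaves it before $(k+1)T-O(M)$. Until then the column handles only $O(M)$ jobs. Thus, outside a set of times of total length $O(M)$, column $k$ is empty and all gates $j<k$ are closed.

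Consider such a time, and fix a server of $D$. The routes from it that avoid the closed gates all contain $Y_1,\dots,Y_k$. Beyond this common part, the main column-$k$ routes meet no jobs, and they have strictly fewer servers than the others. If $b>0$, they are the only shortest routes from that server. If $b=0$, all $\eta^{-(K+1-k)}$ of them are shortest, while the other candidates number $O(\eta^{-(K-k)})$.

In either case, an arrival enters $D$ on some other route with probability $O(\eta)$. The compensator of the number of exceptions in (b) therefore increases by $O(M)+O(\eta T)=O(M)$. On $\Omega$, this proves (b).

\emph{After $(k+1)T$.} Put $u=t-(k+1)T$, and let $\nu$ be the rate of gate $k$. By (b) and Lemma~\ref{lmm_bank}(c), the gate holds at least
\[
\min\{\kappa u,\kappa T\}-\nu u-O(M)
\]
jobs. This exceeds $2M$ from $u=O(M)$ until $u=\kappa T/\nu-O(M)$.

For $k=0$, the gate then remains closed until the cycle ends, by the definition of a cycle. It thus receives $\kappa T+O(M)$ jobs in all. Since $\kappa/\nu=\kappa-1$, the cycle ends at $\kappa T+O(M)$. For $k\ge1$, we have $\kappa/\nu=\kappa-\frac74$, while the cycle ends at $u\le(\kappa-2)T+O(M)$. This proves (c).

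It follows that the input to gate $k$ since time $kT$ is $\min\{\kappa u^+,\kappa T\}+O(M)$. All but $O(M)$ of these jobs are on main routes. Lemma~\ref{lmm_path}(iv), applied from time $kT$, gives \eqref{eq_new}.\done

Each $q_i$ is bounded away from zero on compact subsets of $(0,\kappa-2+\sigma_i)$. For small $\eta$ and $k\ge1$, part (d) therefore shows that, within the cycle,
\begin{equation}
\begin{aligned}
&\text{gate $k$ is closed outside }\big[(k-\tfrac78)T,(k+\tfrac98)T\big],\\
&\text{every rung of column $k$ is closed outside }\big[(k-\tfrac12)T,(k+\tfrac98)T\big].
\end{aligned}
\label{eq_closed}
\end{equation}

\subsubsection{The entrances}

\begin{lmm}
\label{lmm_guard}
In a regular cycle, $B_k$ is closed throughout $[(k-\frac12)T,(k+\frac98)T]$. Both $A_k$ and $B_k$ are empty at the end of the cycle.
\end{lmm}

\pf Put $g=(k-\frac34)T$. By \eqref{eq_old}, gate $k$ is closed until $g-O(\sqrt\eta\,T)$, so until then no job chooses a route through it. Every job spends at least $T/2$ in $D$, by Lemma~\ref{lmm_bank}(b). Hence, up to time $g+T/16$, the gate is fed only by $P_k$, at rate at most $\eta$. By \eqref{eq_old} and Lemma~\ref{lmm_path}(v), it holds $o(T)$ jobs throughout an interval
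\[
J=\big[g+O(\sqrt\eta\,T),\ g+T/16\big]\subset I_k.
\]

We bound the other queues on a shortest dump route during $J$. The bank $A_k$ holds $O(T)$ jobs, so its level is $O(\eta M)$. The bank $P_k$ holds at most the $O(T/\eta)$ jobs that have ever arrived, so its level is also $O(\eta M)$. The guard is empty until $g-O(\sqrt\eta\,T)$, and its input rate exceeds its service rate by at most $8\eta$. By Lemma~\ref{lmm_path}(v), it holds at most $M/2+O(\sqrt\eta\,M)$ jobs.

For $\eta$ small in terms of $\ell$ and $\alpha$, a shortest dump route thus has size below $0.6M$. By Lemma~\ref{lmm_bank}, all routes through $V$ or $D$ have size above $0.6M$. No other entrance is permitted during $I_k$, so every arrival in $J$ enters $A_k$.

These arrivals come at rate $32\ell$ and number $2\ell T-O(\sqrt\eta\,T)$. The queues of $A_k$ differ by $o(T)$, so all its servers are busy from $g+O(\sqrt\eta\,T)$ until at least $g+2T-O(\sqrt\eta\,T)$. During this period the guard holds at least
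\[
8\eta(t-g)-O(\sqrt\eta\,M)
\]
jobs. For $g+T/4\le t\le g+15T/8$, this is at least $3M/2$. The first claim follows.

During $I_k$, the bank $A_k$ receives at most $\frac38\lambda T+o(T)=12\ell T+o(T)$ jobs. It is therefore empty by time $(k+\frac{23}2)T+o(T)$. The guard never holds more than $O(M)$ jobs, and it empties within a further time $O(M)$. Since $K+12<\kappa$, this happens before the cycle ends.\done

By \eqref{eq_closed} and Lemma~\ref{lmm_guard}, every cross route contains a closed server at all times. So does every dump route outside its interval $I_k$. By Lemma~\ref{lmm_bank}(a), \emph{no prohibited route is ever shortest during a regular cycle.}

\subsubsection{Growth}

A regular cycle has $\lambda\kappa T+O(M)$ arrivals. Of these, $\kappa^2T+O(M)$ enter $D$, and at most $\frac38K\lambda T+o(T)$ take dump routes. The bank $V$ serves at most $\kappa T+O(M)$ jobs. Its content therefore grows by at least
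\[
\big(\tfrac9{16}\lambda-1\big)\kappa T-O(M)>(\kappa+1)T,
\]
which is at least the length of the cycle. The scale $T'$ of the next cycle satisfies $T\le T'\le T+O(M)$. We check that this cycle is regular.

Condition (R1) follows from the growth just proved and Lemma~\ref{lmm_bank}(b).

For (R2), all gates are closed after time $(K+1)T+O(M)$. Every job on a column route has therefore left $D$ and the spine by time $(K+2)T+O(M)$. The rest of (R2) follows from Lemma~\ref{lmm_guard} and the rule that ends the cycle.

For (R3), formula \eqref{eq_new} gives $Q_{k,i}=T'q_i(\kappa-k-1)+O(M)$ at the end of the cycle. Only $O(M)$ jobs in the column are not on main routes. For small $\eta$, both errors are below $\sqrt\eta\,T'$.

Thus every cycle is regular on $\Omega$. On this event, which has positive probability, the auxiliary process coincides with the SR process started from $x_0$, and it never empties.

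\subsubsection{Reachability}

It remains to reach a state of the form $x_0$ from the empty state under SR. Every finite sequence of arrivals and of completions at nonempty servers has positive probability. If jobs arrive while no server completes a service, the queues of $V$, $D$ and all $A_j$ grow without bound.

For $k=0,\dots,K$ in turn, let many jobs arrive without service. Then serve $D$ and the spine until both are empty. In stage $k$, the gates $j<k$ hold long queues and the later columns are empty. As in the proof of Lemma~\ref{lmm_col}, with positive probability all jobs entering $D$ take main column-$k$ routes. Likewise, all jobs entering $A_j$ continue through $B_j,C_{j,\ell},F_j$, since this continuation is empty and has the fewest servers. Stage $k$ thus leaves as many main-route jobs at gate $k$ as we wish.

After stage $K$, let jobs arrive until every queue of $V$ and $D$ has at least $\eta T_0$ jobs. Those entering $D$ now take spine routes. Serve all jobs in the entrances until they leave the network; their routes avoid the gates. Next, empty column $0$ and serve the surplus jobs of $V$, $D$ and the other gates until they leave. Finally, advance the required numbers of jobs from each gate to its rungs. The resulting state has the form $x_0$.

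Hence the empty state is transient. For each $R$, the set $\{x:|x|\le R\}$ is finite, and each of its states leads to the empty state. From any initial state, the chain therefore visits this set only finitely often, almost surely. This means that $|X(t)|\to\infty$.\done

\section{Concluding remarks}
\label{sec_end}

For parallel servers, current queue lengths are an adequate substitute for model data. For routes of several servers, adding up those lengths guarantees only a fraction of order $1/L$ of the capacity, even with one origin, one destination and no cycles. The observations are exact, but they do not show where the waiting jobs will go next.

The construction in Theorem~\ref{thm_main} uses many servers with widely different rates. We have not shown that instability at low load occurs in two-terminal networks with identical servers, or with the weights $1/\mu_n$; Theorem~\ref{thm_routes}(b) treats these weights only for prescribed routes. Our results also leave open what happens when a job may revise its route after each service.

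\end{document}
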